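# A uniqueness theory for current-source density analysis in non-resistive tissue

Claude

*Autonomous unpublished manuscript*

## Abstract

Current-source density (CSD) analysis infers neuronal currents from recorded potentials. In a resistive conductor, surface recordings cannot determine these currents, because many sources are silent. We show that this obstruction depends on how the admittance varies with frequency. We consider arbitrary sources of finite duration and finite energy in a known, smooth, linear medium of relaxation type, with exact data. Silent sources persist when the admittance is a rational function of a root of the frequency, as in resistive, Debye and Warburg media. They disappear in Cole–Cole media if the source region has connected complement and the exponent has, in that region, a nonzero gradient almost everywhere and no enclosed extremum. A recording from any surface patch, slightly longer than the source, then determines the source. For three families of power-law media we give necessary and sufficient conditions. Finally, in a generic medium in the sense of Baire, any segment of the signal of a single electrode, taken after the source has stopped, determines the whole source in space and time. We do not prove stability estimates.

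## I. Introduction

CSD analysis aims to recover the density $I$ of current sources from the extracellular potential $V$ [1,2]. In the standard model the tissue is resistive, with conductivity $\sigma$, and

$$-\nabla\cdot(\sigma\nabla V)=I. \tag{1}$$

When the electrodes lie outside the active region, as in surface recordings, this model has a defect known since Helmholtz [3]. For any function $\varphi$ supported inside the tissue, the source $I=-\nabla\cdot(\sigma\nabla\varphi)$ produces no signal. No number of surface electrodes can detect such a *silent source* [4]. Uniqueness is usually restored by restricting the sources, for instance to finitely many points [5].

Bédard and Destexhe [6] extended CSD theory to non-resistive media. They argued from the Kramers–Kronig relations that an exactly resistive medium is a singular case, and they considered power-law admittances and ionic diffusion. With $s=i\omega$, such models lead to an equation of the form

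$$-\nabla\cdot\big(\gamma(x,s)\nabla \hat V\big)+s\kappa(x)\hat V=\hat I, \tag{2}$$

where $\gamma$ is the admittance and $\kappa\ge0$ accounts for diffusive screening.

At each frequency, Eq. (2) has the same defect as Eq. (1). Adding frequencies seems useless, because $\hat I$ is also an unknown function of $s$. However, a medium with memory keeps responding after the source has stopped, and a source of finite duration is silent only if it cancels this after-effect too.

In the present paper we ask whether such a cancellation is possible. The medium is smooth and known. The source has finite duration and finite energy, but we assume neither a multipolar form nor a separation of space and time. We treat four cases.

1. If $\gamma$ is rational in a root of $s$, silent sources exist in every ball (Theorem 1).
2. If $\gamma$ follows a power law with a uniform irrational exponent, a surface patch determines the source, provided that the relative amplitude is graded or the dispersion is analytic and sufficiently anisotropic (Theorem 2).
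3. If the low-frequency exponent is itself graded and its amplitude is a definite tensor, a patch determines the source with no irrationality condition (Theorem 3).
4. For a Baire-generic medium, one electrode is enough (Theorem 4).

Here "graded" means having a nonzero gradient almost everywhere in the source region and no extremum enclosed in it. In cases 2 and 3 that region must have connected complement. To our knowledge, these are the first uniqueness results for general space- and time-dependent sources in a volume conductor.

## II. General theory

### A. Definitions and hypotheses

The tissue occupies a bounded connected open set $\Omega\subset\mathbb R^3$ with smooth boundary. Coefficients called smooth are $C^\infty$ on $\overline\Omega$. Let $\Gamma_0$ and $\Gamma$ be nonempty open subsets of $\partial\Omega$ with disjoint closures. The set $\Gamma_0$ is grounded, the rest of the boundary is insulating, and the potential is recorded on $\Gamma$.

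Let $H=\{u\in H^1(\Omega):u|_{\Gamma_0}=0\}$, with norm $\|\nabla u\|_{L^2}$ and dual $H^*$. For a bounded symmetric tensor field $W$, define $A[W]:H\to H^*$ by

$$\langle A[W]u,\varphi\rangle=\int_\Omega W\nabla u\cdot\nabla\varphi\,dx .$$

**Media.** Fix a constant $\sigma_0>0$ and a smooth $\kappa\ge0$. A *medium* is a holomorphic map $s\mapsto\gamma(\cdot,s)$ from $\mathbb C\setminus(-\infty,0]$ to smooth complex symmetric tensor fields such that

$$\gamma \text{ is real and } \gamma\ge\sigma_0 \text{ for } s>0,\qquad \operatorname{Im}\gamma\ge0 \text{ for } \operatorname{Im}s>0. \tag{3}$$

These conditions describe a static conductivity in parallel with any combination of capacitances and relaxation processes. We write $L(s)=A[\gamma(\cdot,s)]+s\kappa$.

**Sources.** A *source* is a real element $I$ of $L^2(0,T;H^*)$ for some finite $T$. This includes every $I=\rho-\nabla\cdot J$ with square-integrable monopole density $\rho$ and dipole density $J$. The Laplace transform $\hat I(s)=\int_0^Te^{-st}I(t)\,dt$ is entire. If $I\ne0$, we can therefore write

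$$\hat I(s)=s^nF(s),\qquad F \text{ entire},\qquad f:=F(0)\neq0 . \tag{4}$$

The potential is defined by $\hat V(s)=L(s)^{-1}\hat I(s)$. A source is *silent* if $I\neq0$ and $V=0$ on $\Gamma\times(0,\infty)$.

**Source region.** Let $K\subset\Omega$ be compact, with nonempty interior and with $\Omega\setminus K$ connected. A source is *in $K$* if it annihilates all functions of $H$ that vanish near $K$. We write $H_K$ for the closed subspace of functions in $H$ that vanish outside $K$.

### B. From the recording to the source region

We use Aronszajn's unique continuation theorem [7]. A solution of a homogeneous second-order elliptic equation with smooth real coefficients on a connected open set is zero if it vanishes to infinite order at one point.

**Lemma 1.** *The potential satisfies $\|V\|_{L^2(0,\infty;H)}\le C\|I\|$, with $C$ depending only on $\sigma_0$, and is real-analytic in $t$ for $t>T$. If $I$ is a silent source in $K$, then $\hat V(s)\in H_K$ for all $s>0$.*

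The proof is in Appendix A. By linearity and analyticity, the absence of silent sources in $K$ means that the recording on $\Gamma\times(0,T')$, for any $T'>T$, determines every source in $K$ of duration $T$.

### C. Graded parameters

Let $h$ be a smooth real function. An *island* of $h$ is a connected component of some set $\{x\in\Omega:h>c\}$ or $\{x\in\Omega:h<c\}$ that is contained in $K$. We call $h$ *graded* if it has no island and $\nabla h\neq0$ almost everywhere in $K$. The level sets of a graded function meet $K$ in null sets.

An island contains a local extremum, so $h$ is graded if $\nabla h\ne0$ throughout $K$. A laminar profile $h(x_3)$ with $h'\neq0$ almost everywhere is also graded, even if it is not monotone, because each layer extends to $\partial\Omega$.

Unique continuation, applied in each component, gives the following principle.

**(U)** *Let $h$ have no island, and let $\psi$ be a distribution supported in $K$. If $\psi$ solves a homogeneous second-order elliptic equation with smooth real coefficients in $\{h>c\}$, then $\psi=0$ there. The same holds for $\{h<c\}$.*

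We also need two elementary lemmas, proved in Appendix B.

**Lemma 2.** *Let $\nu$ be a finite signed measure on $\mathbb R$ with compact support. If $\int s^\beta d\nu(\beta)=O(s^b)$ as $s\to0^+$, then $\nu$ vanishes on $(-\infty,b)$.*

**Lemma 3.** *Let $h$ be graded and $u\in H_K$. If $\mathbf 1_{\{h<c\}}u\in H^1(\Omega)$ for every $c$, then $u=0$.*

## III. Application to different media

### A. Resistive, Debye and Warburg media

We begin with the cases in which Helmholtz's obstruction survives.

**Theorem 1.** *Silent sources in $K$ exist in each of the following cases.*

*(i) In some ball $B\subset K$, $\gamma=P(x,s^{1/q})/Q(x,s^{1/q})$. Here $q$ is a positive integer, the tensor $P$ and the scalar $Q$ are polynomials with smooth real coefficients, and $Q\neq0$ for $s>0$.*

*(ii) $\kappa=0$, and $\gamma=G(h(x),s)\,\sigma(x)$ on $K$ for $s>0$. Here $\sigma$ is smooth and positive definite, $G(\cdot,s)$ is continuous and positive on $h(K)$, and $h$ has an island.*

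Case (i) includes resistive media, finite sums of Debye relaxations with space-dependent parameters, and the Warburg law $\sigma+s^{1/2}w$.

*Proof of (i).* Put $z=s^{1/q}$. The operator

$$\mathcal D(z)\varphi=L(z^q)(Q^2\varphi)=-\nabla\cdot(PQ\nabla\varphi+2\varphi P\nabla Q)+z^q\kappa Q^2\varphi$$

is polynomial in $z$. For $0\le j<q$, write $z^j\mathcal D(z)=\sum_{i=0}^{q-1}z^i\mathcal D_{ij}(s)$, with $\mathcal D_{ij}$ polynomial in $s$. We seek differential operators $X_j$, polynomial in $s$ and not all zero, such that

$$\sum_j\mathcal D_{ij}X_j=0\qquad(1\le i<q). \tag{5}$$

We use a counting argument familiar from underdetermined systems [8]. Place all coefficients to the right of the derivatives:

$$X_j=\sum_{|\beta|\le N}\partial^\beta\circ r_{j\beta}(x,s),\qquad \mathcal D_{ij}\,\partial^\beta=\sum_{|\beta'|\le N+2}\partial^{\beta'}\circ c_{i\beta',j\beta}(x,s).$$

Then (5) becomes the pointwise linear system $c\,r=0$. It has $(q-1)\binom{N+5}{3}$ equations and $q\binom{N+3}{3}$ unknowns, hence more unknowns than equations for large $N$.

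Choose a minor of $c$ of maximal size among those not identically zero, and adjoin one more column. Cramer's rule gives a vector $r\not\equiv0$ whose nonzero entries are signed minors of $c$. It is smooth in $x$ and polynomial in $s$. It satisfies $c\,r=0$ because all larger minors vanish identically. (If $q=1$ or $c\equiv0$, take any nonzero constant $r$.)

Now replace $s$ by $\partial_t$, and choose $\chi\in C_c^\infty(B\times(0,T))$ such that the functions $\varphi_j=X_j\chi$ are not all zero. Set $I=\sum_j\mathcal D_{0j}\varphi_j$, which belongs to $C_c^\infty(B\times(0,T))$. By (5), its potential is

$$\hat V=Q^2\sum_jz^j\hat\varphi_j(x,z^q),$$

which vanishes outside $B$. Different values of $j$ contribute different powers of $z$ modulo $q$ to the Taylor series of the sum. Hence $\hat V\not\equiv0$, and so $I\ne0$.

*Proof of (ii).* Let $D$ be an island at level $c$, so that $h=c$ on $\partial D$. The function

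$$\varphi_s=\mathbf 1_D\int_c^{h}\frac{\eta-c}{G(\eta,s)}\,d\eta$$

is Lipschitz, nonzero and supported in $K$. The current $J=\gamma\nabla\varphi_s=\mathbf 1_D(h-c)\sigma\nabla h$ does not depend on $s$. For any nonzero $\chi\in L^2(0,T)$, the source $-\chi(t)\nabla\cdot J$ has potential $\hat\chi(s)\varphi_s$, and is silent. ∎

### B. Quasi-resistive media with a uniform exponent

The quasi-resistive media of [6] correspond to $\gamma=\sigma+s^\alpha w$. More generally, suppose that on $K$, for small $s>0$,

$$\gamma(x,s)=\sigma(x)+\lambda(s)\,w(x)+R(x,s). \tag{6}$$

Here $\sigma$ and $w$ are smooth real symmetric tensors, $\sigma$ is positive definite, and $\lambda(s)\to0$ as $s\to0^+$. The remainder $R$ is holomorphic near $s=0$ with values in $L^\infty(K)$, and $R(\cdot,0)=0$. It can contain the permittivity and Debye terms.

We call $\lambda$ *transcendental* if no nonzero convergent power series $\Psi$ in two variables satisfies $\Psi(s,\lambda(s))=0$ for all small $s>0$. This holds for $\lambda=s^\alpha$ with $\alpha>0$ irrational. Indeed, the exponents $j+k\alpha$ are distinct, and the smallest one with a nonzero coefficient dominates. By substitution, it also holds for the Cole–Cole laws $\lambda=y/(1+y)$ and $\lambda=s/(1+y)$, where $y=(s\tau)^\alpha$ with $\alpha$ irrational and $\tau>0$ constant.

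**Theorem 2.** *Let the medium satisfy (6) with $\lambda$ transcendental. There is no silent source in $K$ in either of the following cases.*

*(a) $w=m\sigma$, where $m$ is graded.*

*(b) $\sigma$ and $w$ are real-analytic near $K$, and there are nonzero vectors $\xi_1,\xi_2$ with*

$$\max_K\frac{\xi_1\cdot w\xi_1}{\xi_1\cdot\sigma\xi_1}<\min_K\frac{\xi_2\cdot w\xi_2}{\xi_2\cdot\sigma\xi_2}.$$

The proof uses the operator $S=A[\sigma]^{-1}A[w]$, which is bounded and self-adjoint on $H$ for the scalar product $\int\sigma\nabla u\cdot\nabla v$. The following expansion is proved in Appendix C.

**Lemma 4.** *Suppose that $S^ku\in H_K$ for all $k\ge0$. Then there are a finite measure $\nu$ on $\mathbb R$ and distributions $\psi_\mu$ supported in $K$ such that*

$$\nabla\cdot\big((w-\mu\sigma)\nabla\psi_\mu\big)=0\quad\text{in }\Omega, \tag{7}$$

*and $\Phi(S)u=\int\Phi(\mu)\psi_\mu\,d\nu(\mu)\in H_K$ for every bounded Borel function $\Phi$.*

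*Proof of Theorem 2.* Let $I$ be a silent source in $K$, written as in (4). Treat $\lambda$ as an independent variable and set

$$U(s,\lambda)=\big(A[\sigma+\lambda w+\mathbf 1_KR(\cdot,s)]+s\kappa\big)^{-1}F(s).$$

This function is holomorphic near $(0,0)$. By Lemma 1, $\hat V(s)\in H_K$, so the equation for $\hat V(s)$ involves the admittance only on $K$. Hence $U(s,\lambda(s))=s^{-n}\hat V(s)$ for small $s>0$.

For $\zeta\in C_c^\infty(\Omega\setminus K)$, the power series $\int\zeta\,U(s,\lambda)\,dx$ therefore vanishes at $\lambda=\lambda(s)$, and so vanishes identically. Putting $s=0$ and expanding in $\lambda$, we obtain

$$S^ku_0\in H_K\quad(k\ge0),\qquad u_0=A[\sigma]^{-1}f\neq0 .$$

We apply Lemma 4 to $u_0$.

In case (a), Eq. (7) is elliptic in $\{m>\mu\}$ and in $\{m<\mu\}$. By (U), $\psi_\mu$ is supported in $\{m=\mu\}$. Thus $u_c=\mathbf 1_{(-\infty,c)}(S)u_0$ vanishes on $\{m>c\}$, while $u_0-u_c$ vanishes on $\{m<c\}$. Since level sets are null in $K$, we have $\mathbf 1_{\{m<c\}}u_0=u_c\in H$ for every $c$. Lemma 3 gives $u_0=0$, a contradiction.

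In case (b), for each $\mu$ one of the vectors $\xi\in\{\xi_1,\xi_2\}$ satisfies $\xi\cdot(w-\mu\sigma)\xi\ne0$ throughout $K$. If $\psi_\mu\neq0$, let $x_0$ maximize $\xi\cdot x$ on its support. Holmgren's theorem [9, Theorem 8.6.5] states that a distribution solving a homogeneous equation with analytic coefficients, and vanishing on one side of a noncharacteristic surface, vanishes near that surface. Thus $\psi_\mu=0$ near $x_0$, which is impossible. All $\psi_\mu$ vanish, and again $u_0=0$. ∎

### C. Media with a space-dependent exponent

In heterogeneous tissue the exponent may itself vary, and the irrationality condition then disappears. Let $N\ge0$ be an integer, and let $\alpha$ be smooth on $\overline\Omega$ with values in $(N,N+1)$. Suppose that, uniformly on $K$ as $s\to0^+$,

$$\gamma(x,s)=\sum_{j=0}^Ns^j\gamma_j(x)+s^{\alpha(x)}\big(w(x)+O(s^\delta)\big),\qquad\delta>0. \tag{8}$$

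The tensors $\gamma_j$ and $w$ are smooth, real and symmetric, and $\sigma:=\gamma_0$ is positive definite.

Both usual Cole–Cole models have this form, with all parameters depending smoothly on $x$ and with exponents $\alpha,\beta\in(0,1)$:

- The conductivity model $\sigma+s\varepsilon+d\,(s\tau)^\alpha/(1+(s\tau)^\alpha)$ has $N=0$ and $w=\tau^\alpha d$.
- The permittivity model $\sigma+s\varepsilon+s\,d/(1+(s\tau)^\beta)$, used for tissues in [10], has $N=1$, exponent $1+\beta$ and $w=-\tau^\beta d$.

Further dispersion terms with larger exponents do not change this form.

**Theorem 3.** *Let the medium satisfy (8), with $w$ positive definite on $K$ or negative definite on $K$. If $\alpha$ is graded, there is no silent source in $K$.*

Each level surface of $\alpha$ contributes its own power of $s$ to the signal. The proof separates these contributions and shows that they cannot all be silent.

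*Proof.* Let $I$ be a silent source in $K$, written as in (4). By Lemma 1, $u(s)=s^{-n}\hat V(s)$ belongs to $H_K$. We write $A=A[\sigma]$.

*Step 1: the first non-analytic term.* Set

$$L_0(s)=A\Big[\sum_js^j\gamma_j\Big]+s\kappa,\qquad E(s)=\mathbf 1_K\Big(\gamma-\sum_js^j\gamma_j\Big).$$

The function $U(s)=L_0(s)^{-1}F(s)$ is holomorphic near $0$, and $u_0:=U(0)=A^{-1}f$ is nonzero. Since $u(s)\in H_K$, the difference $r=u-U$ satisfies

$$(L_0+A[E])\,r=-A[E]\,U. \tag{9}$$

Let $\alpha_*=\min\alpha>N$. Then $\|E\|_\infty=O(s^{\alpha_*})$, so the operator on the left has a uniformly bounded inverse for small $s$. Thus $r\to0$, and $u_0\in H_K$.

Let $a$ be the essential infimum of $\alpha$ on the set $\{\nabla u_0\ne0\}$. Then $N<a<N+1$, and

$$\|E\nabla U\|_{L^2}\le\|E\nabla u_0\|_{L^2}+O(s^{\alpha_*+1})=O(s^a).$$

Hence $r=O(s^a)$ in $H$. Inserting this bound in (9) gives, in $H^*$,

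$$Ar=-A[s^{\alpha}w]\,u_0+O(s^b),\qquad b=\min(a+\delta,\ a+\alpha_*,\ N+1)>a. \tag{10}$$

*Step 2: separation of the exponents.* Let $\zeta\in C_c^\infty(\Omega\setminus K)$ and $v=A^{-1}\zeta$. Because $u(s)\in H_K$,

$$\langle Ar,v\rangle=\int\zeta r\,dx=-\int\zeta\,U(s)\,dx .$$

The last expression is holomorphic at $0$ and is $O(s^a)$ with $a>N$. It is therefore $O(s^{N+1})$. By (10),

$$\int_\Omega s^{\alpha(x)}\,w\nabla u_0\cdot\nabla v\,dx=O(s^b).$$

We apply Lemma 2 to the image under $\alpha$ of the measure $w\nabla u_0\cdot\nabla v\,dx$, and obtain

$$\int_{\{\alpha<c\}}w\nabla u_0\cdot\nabla v\,dx=0\qquad(c\le b). \tag{11}$$

Define $p_c=A^{-1}A[\mathbf 1_{\{\alpha<c\}}w]\,u_0$. The left side of (11) equals $\int\zeta p_c\,dx$. Since $\zeta$ is arbitrary, $p_c\in H_K$ for all $c\le b$.

*Step 3: localization.* Let $c\le b$. The function $p_c$ solves $\nabla\cdot(\sigma\nabla p)=0$ in $\{\alpha>c\}$, and $p_b-p_c$ solves the same equation in $\{\alpha<c\}$. By (U), each vanishes on the corresponding set. Since level sets are null in $K$,

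$$\mathbf 1_{\{\alpha<c\}}\,p_b=p_c\qquad(c\le b).$$

For $c>b$ the left side equals $p_b$. It is thus in $H^1$ for every $c$, and Lemma 3 gives $p_b=0$. Consequently,

$$0=\langle Ap_b,u_0\rangle=\int_{\{\alpha<b\}}w\nabla u_0\cdot\nabla u_0\,dx .$$

Since $w$ is definite on $K$ and $u_0\in H_K$, we get $\nabla u_0=0$ almost everywhere on $\{\alpha<b\}$. This contradicts the definition of $a$, because $b>a$. ∎

### D. Generic media and a single electrode

The preceding laws have only a few parameters at each point. With a richer relaxation spectrum, the spatial resolution of the recording becomes unnecessary.

An *electrode* is a nonzero weight $g\ge0$ in $L^2(\Gamma)$, with arbitrarily small support. Its signal is $y(t)=\int_\Gamma gV\,dS$. A medium has the *one-electrode property* if, for every electrode, every source of duration $T$ and every interval $(T_1,T_2)\subset(T,\infty)$,

$$y=0\ \text{on }(T_1,T_2)\quad\Longrightarrow\quad I=0.$$

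The source may now lie anywhere in $\Omega$.

Let $\mathcal M$ be either the set of all media or the set of isotropic media. We give it the topology of locally uniform convergence in $s$, with all $x$-derivatives. Conditions (3) are closed, so $\mathcal M$ is a closed subset of a Fréchet space and Baire's theorem applies.

**Theorem 4.** *(i) Suppose that, uniformly on $\Omega$ as $s\to0^+$,*

$$\gamma=\Big(1+\sum_{k\ge1}s^{\alpha_k}m_k(x)\Big)\sigma(x)+O(s). \tag{12}$$

*Here $\sigma$ is smooth and positive definite, the $\alpha_k\in[\frac12,1)$ are distinct, $\sum_k\|m_k\|_\infty<\infty$, and the $m_k$ span a dense subspace of $C(\overline\Omega)$. Then the medium has the one-electrode property.*

*(ii) The media with the one-electrode property contain a dense $G_\delta$ subset of $\mathcal M$.*

*Proof of (i).* Suppose that $I\ne0$ and $y=0$ on $(T_1,T_2)$. By Lemma 1, $y=0$ for $t>T$, so $\hat y$ is entire. With the notation (4), put $A=A[\sigma]$, $u_0=A^{-1}f$ and $v=A^{-1}g$, where $g$ acts on $H$ by integration over $\Gamma$.

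The sum in (12) is $O(s^{1/2})$. The Neumann series for $L(s)^{-1}$ therefore gives

$$s^{-n}\hat y(s)=\langle g,u_0\rangle-\sum_kc_ks^{\alpha_k}+O(s),\qquad c_k=\int_\Omega m_k\,\sigma\nabla u_0\cdot\nabla v\,dx .$$

The left side is meromorphic and bounded as $s\to0^+$, so it is holomorphic at $0$. Thus $\sum_kc_ks^{\alpha_k}=O(s)$, and every $c_k$ vanishes by Lemma 2. By density of the span of the $m_k$,

$$\sigma\nabla u_0\cdot\nabla v=0\quad\text{almost everywhere.} \tag{13}$$

Let $p=\min(|u_0|,1)$. The function $\varphi=p\,(\arctan v-\pi/2)$ belongs to $H$ and is nonpositive. By (13), $\sigma\nabla p\cdot\nabla v=0$. Testing $Av=g$ with $\varphi$ yields

$$\int_\Omega p\,\frac{\sigma\nabla v\cdot\nabla v}{1+v^2}\,dx=\int_\Gamma g\varphi\,dS\le0 .$$

Hence $p\nabla v=0$ almost everywhere.

The function $v$ is smooth in $\Omega$. It is nonconstant, since it vanishes on $\Gamma_0$ and $g\ne0$. All derivatives of $\nabla v$ vanish at almost every point of $\{\nabla v=0\}$. At any such point $x_0$, the solution $v-v(x_0)$ would vanish to infinite order, contrary to unique continuation. Thus $\nabla v\ne0$ almost everywhere. It follows that $p=0$, so $u_0=0$ and $f=0$, contradicting (4).

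*Proof of (ii).* We first show that media of the form (12) are dense. Take $\alpha_k=k/(k+1)$. For the $m_k$, take positive multiples of the squares of all polynomials with rational coefficients, scaled so that $\|m_k\|_{C^k}\le2^{-k}$. Their span contains all polynomials. For $\gamma\in\mathcal M$ and $\epsilon,\eta>0$, set

$$\gamma_{\epsilon,\eta}(x,s)=\gamma(x,s+\epsilon)+\eta\,\gamma(x,\epsilon)\sum_ks^{\alpha_k}m_k(x).$$

This medium belongs to $\mathcal M$ and has the form (12) with $\sigma=\gamma(\cdot,\epsilon)$. It lies in any prescribed neighborhood of $\gamma$ if we choose first $\epsilon$ and then $\eta$ small enough.

For each positive integer $T$, let $(e_j)$ be a dense sequence in $L^2(0,T;H)$. Let $Z_{T,j,k}$ be the set of media for which some source of duration $T$ and some electrode satisfy

$$\|I\|\le k,\qquad\langle I,e_j\rangle\ge1,\qquad\|g\|_{L^2}\le k,\qquad\int_\Gamma g\,dS=1,$$

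with $y=0$ on $(T,\infty)$. By Lemma 1 and scaling, every medium without the one-electrode property lies in one of these countably many sets. By (i) and the density just shown, each has empty interior. It remains to prove that each is closed.

Let $\gamma_l\to\gamma$ with $\gamma_l\in Z_{T,j,k}$. After passing to a subsequence, the corresponding $I_l$ and $g_l$ converge weakly to limits $I$ and $g\ge0$ that satisfy the displayed constraints.

For each $s>0$, $L_l(s)^{-1}\to L(s)^{-1}$ in norm, so $\hat V_l(s)\to\hat V(s)$ weakly in $H$. The trace map $H\to L^2(\Gamma)$ is compact, and hence $\hat y_l(s)\to\hat y(s)$. The $y_l$ are bounded in $L^2$ by Lemma 1 and are supported in $[0,T]$. Any weak limit point has Laplace transform $\hat y$, and so equals $y$. Thus $y=0$ on $(T,\infty)$, and $\gamma\in Z_{T,j,k}$. ∎

### E. Comparison and synthesis

Table I combines the four theorems. For the three power-law families, the conditions are necessary and sufficient. Necessity follows from Theorem 1, except when $w$ is a constant multiple of $\sigma$. In that case the medium is a scalar filter, and the silent sources of Eq. (1) remain silent.

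| Medium | Recording | Is the source determined? |
|---|---|---|
| Resistive, Debye, Warburg | Any patch | No |
| $\sigma+s^\alpha w$, constant tensors | Any patch | Iff $\alpha$ is irrational and $w$ is not a multiple of $\sigma$ |
| $(1+s^\alpha m(x))\,\sigma(x)$, with $\nabla m\ne0$ a.e. in $K$ | Any patch | Iff $\alpha$ is irrational and $m$ has no island |
| $(1+s^{\alpha(x)})\,\sigma(x)$, with $\nabla\alpha\neq0$ a.e. in $K$ | Any patch | Iff $\alpha$ has no island |
| Cole–Cole, graded exponent, definite amplitude | Any patch | Yes |
| Generic element of $\mathcal M$ | One electrode | Yes |

**Table I.** Sources have finite duration and, except in the last row, lie in $K$. In the three power-law rows, $\kappa=0$, $0<\alpha<1$, $w\ge0$ and $m\ge0$.

These results bear on the usual minimum-norm estimate. The map from source to recording is bounded by Lemma 1. Its Tikhonov inverse converges to the solution of minimal norm when the regularization parameter, and the ratio of the squared noise level to that parameter, both tend to zero [11]. In a resistive medium, this limit lacks the silent part of the source. Under the hypotheses of Theorems 2–4, it is the true source.

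## IV. Discussion

We have shown that, for sources of finite duration, Helmholtz's non-uniqueness is not a general property of volume conductors. It holds for the resistive, Debye and Warburg models, but fails in a generic medium and in explicit Cole–Cole media. This gives another sense in which the resistive model is singular, as suggested in [6]. Measurements disagree on the strength of dispersion in brain tissue [10,12], and the theorems apply however weak it is.

Several earlier approaches are related. For wave equations, multi-frequency data determine sources whose frequency dependence is known [13,14]. The closest work concerns time-fractional diffusion. Kinash and Janno [15] used memory to recover a general source from the solution observed throughout the domain near the final time. Janno and Kian [16] determined a source of product form from boundary data taken after it has stopped, when the order is irrational. Our use of the after-effect, and of irrationality in the first step of Theorem 2, follows this line of work. Space-dependent orders were studied for coefficient recovery in [17] and, in the piecewise constant case, for source recovery in [18].

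In those equations the memory multiplies the zeroth-order term, and the eigenfunctions obey unique continuation. Here it enters the principal part. Equation (7) need not be elliptic, and uniqueness depends on the geometry of level sets, as the islands show.

The operator $S$ underlies the spectral representation of composite media [19,20], and Lemma 4 is a standard generalized eigenfunction expansion [21]. The idea that a medium can encode position in the signal of one sensor has been realized in ultrasound with a designed mask [22]. Theorem 4 shows that a generic relaxing conductor performs such an encoding injectively.

The results have clear limits. The medium must be smooth and known, including its behavior as $s\to0$. Some restriction on the duration of the source is essential, because in any medium a potential supported in $K$ is produced by a source with a suitable tail. Baire genericity does not establish that a given tissue has the one-electrode property. We have not classified media of the form (8) that have islands. Finally, the proofs rely on fine low-frequency information, and we expect the inversion to be severely ill-conditioned. Future work should determine how many source components can be recovered at realistic noise levels.

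## Appendix

### A. The forward problem: proof of Lemma 1

For real $\xi$, the function $\xi\cdot\gamma(x,s)\xi-\sigma_0|\xi|^2$ is nonnegative for $s>0$ and has nonnegative imaginary part in the upper half-plane. By [23, Theorem 6.2], it has the form

$$a+bs+\int_0^\infty\frac{s}{s+r}\,d\rho(r),\qquad a,b\ge0,\quad\rho\ge0 .$$

If $\arg s=\theta\in[0,\pi)$, each term has argument in $[0,\theta]$, and so does $s\kappa$. By the symmetry of $\gamma$, for complex $u\in H$,

$$\operatorname{Re}\big(e^{-i\theta/2}\langle L(s)u,\bar u\rangle\big)\ge\sigma_0\cos(\theta/2)\,\|\nabla u\|_{L^2}^2 .$$

The lower half-plane follows by conjugation. By the Lax–Milgram lemma, $L(s)^{-1}$ is holomorphic, with a bound depending only on $\sigma_0$ for $|\arg s|\le3\pi/4$. The Paley–Wiener theorem then gives $V\in L^2(0,\infty;H)$ and the stated estimate.

Let $\mathcal C$ consist of the rays $\arg s=\pm3\pi/4$. For $t>T$,

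$$V(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}L(s)^{-1}\hat I(s)\,ds .$$

For $I\in C_c^\infty(0,T;H^*)$ this follows by deforming the inversion contour, since $e^{st}\hat I(s)=O(|s|^{-2})$ at infinity in $\operatorname{Re}s\le1$. It extends to all $I$ by density, because $\|\hat I(s)\|\le\sqrt T\,e^{-T\operatorname{Re}s}\|I\|$ on $\mathcal C$. The same bound shows that the integral is holomorphic in $t$ near $(T,\infty)$.

Now let $I$ be a silent source in $K$, and let $s>0$. Then $\hat V(s)$ solves the homogeneous equation in $\Omega\setminus K$, with zero trace and zero conormal flux on $\Gamma$. Extend the coefficients smoothly across a small part of $\Gamma$, and extend $\hat V(s)$ by zero. The extension is a weak solution that vanishes on an open set. Since $\Omega\setminus K$ is connected, $\hat V(s)=0$ there. ∎

### B. Exponents and level sets: proofs of Lemmas 2 and 3

*Lemma 2.* The function $G(z)=\int e^{(b-\beta)z}d\nu(\beta)$ is entire and of exponential type. It is bounded on the imaginary axis and, by hypothesis, on the positive real axis. The Phragmén–Lindelöf principle in two quadrants shows that it is bounded for $\operatorname{Re}z\ge0$.

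For $\chi\in C_c^\infty(-\infty,b)$, put $X(z)=\int\chi(\beta)e^{-(b-\beta)z}d\beta$. Two integrations by parts give $|X(z)|\le C|z|^{-2}$ for $\operatorname{Re}z>0$. By Fourier inversion, for every $c>0$,

$$\int\chi\,d\nu=\frac1{2\pi}\int_{\mathbb R}X(c+iy)\,G(c+iy)\,dy .$$

The right side tends to zero as $c\to\infty$. ∎

*Lemma 3.* Put $u_c=\mathbf 1_{\{h<c\}}u$. The gradient of an $H^1$ function vanishes almost everywhere on its zero set. Applying this to $u_c$ and to $u-u_c$ gives $\nabla u_c=\mathbf 1_{\{h<c\}}\nabla u$. Integrate this identity of distributions over $c$, from $\min h$ to $M=\max h$:

$$\nabla\big((M-h)u\big)=(M-h)\nabla u .$$

By the product rule, $u\nabla h=0$. Since $\nabla h\neq0$ almost everywhere in $K$, we have $u=0$. ∎

### C. Generalized eigenfunctions: proof of Lemma 4

Let $\nu$ be the spectral measure of $u$ for $S$. The map $\Phi\mapsto\Phi(S)u$ is an isometry from $L^2(\nu)$ into $H$ with the scalar product $\int\sigma\nabla u\cdot\nabla v$. Its range lies in $H_K$, because polynomials are dense in $L^2(\nu)$.

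Place $\Omega$ in a flat torus $\mathbb T^3$ and extend elements of $H_K$ by zero. The inclusion $H^1(\mathbb T^3)\subset H^{-1}(\mathbb T^3)$ is Hilbert–Schmidt, since $\sum_{k\in\mathbb Z^3}(1+|k|^2)^{-2}<\infty$. For a real orthonormal basis $(\Phi_j)$ of $L^2(\nu)$, the series

$$\psi_\mu=\sum_j\Phi_j(\mu)\,\Phi_j(S)u$$

therefore converges in $L^2(\nu;H^{-1}(\mathbb T^3))$, and $\Phi(S)u=\int\Phi(\mu)\psi_\mu\,d\nu(\mu)$.

For a test function $\zeta$ supported outside $K$, we have $\int\Phi(\mu)\langle\psi_\mu,\zeta\rangle\,d\nu=0$ for all $\Phi$. For $\zeta\in C_c^\infty(\Omega)$, the identity $A[w]\Phi(S)u=A[\sigma]S\Phi(S)u$ gives

$$\int\Phi(\mu)\,\big\langle\psi_\mu,\nabla\cdot\big((w-\mu\sigma)\nabla\zeta\big)\big\rangle\,d\nu(\mu)=0$$

for all $\Phi$. Taking countable dense families of test functions, we conclude that, for $\nu$-almost every $\mu$, the distribution $\psi_\mu$ is supported in $K$ and solves (7). We set $\psi_\mu=0$ for the remaining $\mu$. ∎
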